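# Lower bounds for exact evaluation of weighted bivariate Kolmogorov-Smirnov statistics on presorted samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct $n$ fixed points in the plane on which evaluating the two-sample Kolmogorov-Smirnov statistic with real sample weights takes $\Omega(n\log\log n)$ comparisons and multiplications. The bound holds for randomized algebraic computation trees in which sorting, preprocessing of the points and all linear operations are free. We show that no larger bound can come from the logarithm of the number of faces of the associated polytope. For $(\max,+)$ circuits computing the one-sided weighted statistic, we prove that $\Omega(n\log n)$ max gates are needed in the worst case, matching Zawistowski's sweep algorithm.

## 1 Introduction

### 1.1 Background

Zawistowski [1] evaluates the bivariate two-sample Kolmogorov-Smirnov statistic in $O(n\log n)$ time. His algorithm accepts arbitrary real weights. It sorts the points and sweeps over them with an expanding sum extrema tree (ESET), which maintains the extreme prefix sums under removals.

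For unsorted real coordinates this is optimal among algebraic computation trees, since the statistic decides set equality [2]. That argument accounts only for the sorting. In a weighted bootstrap the points stay fixed while the weights change, so only the sweep is repeated. Can the points be preprocessed so that each evaluation takes linear time?

We show that they cannot: on some point sets, algebraic algorithms need $\Omega(n\log\log n)$ operations on the real weights, even with bounded-error randomization (Theorem 2.6). The unit ball of the statistic has $2^{\Theta(n\log\log n)}$ faces in the worst case (Theorem 3.1), so this bound is the limit of face counting. Algorithms that use only $\max$ and $+$, like the recurrences for the maximum in an ESET, cannot improve on $n\log n$ for the one-sided statistic (Theorem 3.3). For general algebraic algorithms, the gap between $n\log\log n$ and $n\log n$ remains open. The results do not cover equal weights or word RAM algorithms.

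We know of no earlier superlinear lower bound for this presorted problem. Several other problems, such as quadtree construction, have decision trees of linear depth after presorting [3]. Chazelle's $\Omega(n\log\log n)$ bound for offline rectangle sums [4] and the semigroup bound for partial sums [5] count additive operations, which are free here. The cell-probe bound for partial sums [6] requires online operations. The hardness result of [7] is conditional and concerns higher dimensions.

Face counting is due to Yao and Rivest [8]. Its algebraic version in [9] needs $n^{\Omega(n)}$ faces, more than our polytopes have. We use instead the leading-monomial method of [10] and the gradient degree argument of Grigoriev and Karpinski [11] and Grigoriev [12], with a counting step suited to our instances. The representation of butterfly networks by rectangles is from Pătraşcu [13]. The main new ingredients are the constructions in Lemmas 2.1 and 2.2.

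### 1.2 Weighted bivariate Kolmogorov statistics

Let $P$ be a set of $n$ points in the plane. A **quadrant** is a set $Q=\{(x,y)\in P:x<a,\ y<b\}$. For weights $v\in\mathbb R^P$, put $v(Q)=\sum_{p\in Q}v_p$ and

$$D_P(v)=\max_Q|v(Q)|,\qquad D_P^+(v)=\max_Q v(Q).$$

The first quantity is formula (9) of [1]. Given a partition $P=A_1\cup A_2$, we call $v$ a **two-sample weighting** if it is positive on $A_1$ with sum $1$ and negative on $A_2$ with sum $-1$. Then $D_P(v)$ is the Kolmogorov-Smirnov distance between the two weighted samples.

A **computation tree** has input $v$ and may depend arbitrarily on $P$. Each inner node does one of the following:

- It forms a real affine combination of inputs and earlier values, at no cost.
- It multiplies two values, at cost 1.
- It tests the sign of a value and branches three ways, at cost 1.

Leaves answer yes or no. A **randomized tree** is a probability distribution on finitely many trees that errs with probability at most $1/3$ on each admissible input. Its cost is the largest cost of any path.

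For fixed $P$, a real RAM algorithm with $+,-,\times,/$, comparisons, coin tosses and worst-case time $T$ gives a randomized tree of cost $O(T)$. Divisions are removed by storing numerators and denominators separately.

We write $[m]=\{1,\dots,m\}$, and logarithms are binary. A **sum of $k$ rectangles** is a linear combination of indicators of $k$ finite axis-parallel rectangles in $\mathbb Z^2$.

## 2 A lower bound for computation trees

We first build a network in which $O(q)$ variables encode $q$ independent choices among $r$ values. The network needs far more than $q$ constant weights. We then let many copies share their constants, so that only $O(1)$ points are spent per choice.

### 2.1 A network of switches

Fix an integer $r\ge2$ and put

$$\Sigma=\{0,1\}\times[r],\qquad B=2r,\qquad q=B^B,\qquad K_j=(8r)^{B-j}.$$

Let $x,y$ range over words in $\Sigma^B$. A **state** of level $j\in[B+1]$ is a tuple $(x_1\dots x_{j-1};\,y_j\dots y_B)$. For $j\le B$, the $B$ states that differ only in $y_j$ form a **switch**. There are $q$ switches in total.

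A **move** from a state of level $j\le B$ chooses $x_j$ and leads to $(x_1\dots x_j;\,y_{j+1}\dots y_B)$. Thus a pair $(x,y)$ describes a path of $B$ moves from the state $y$ of level 1.

Each switch $s$ has two variables $w_{s,0},w_{s,1}$, and each word $y$ has a variable $z_y$. Together they form a vector $u\in\mathbb R^{3q}$, in which we list the $w$'s by decreasing level and then the $z$'s. A move in switch $s$ of level $j$, with $y_j=(b,\tau)$ and $x_j=(b',\tau')$, has **gain**

$$\mathrm I_{b'\ne b}\,(w_{s,b}-\tau K_j)-\mathrm I_{\tau'\ne\tau}\,K_j.$$

Let $H_u(x,y)$ be the total gain of the path $(x,y)$, minus $z_y$.

Order $\Sigma$ and the words $x$ lexicographically, and order the words $y$ lexicographically starting from the last letter. This identifies the pairs $(x,y)$ with $[q]^2$. The paths using a given move form a rectangle, and so do those involving a given variable. Hence

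$$H_u=G+V_u, \tag{1}$$

where $G$ is a sum of $B^2q$ rectangles with constant coefficients, and $V_u$ is a sum of $3q$ rectangles with coefficients linear in $u$.

Call a finite set of vectors **$r$-branching** if, for every $i$, its members with any given first $i-1$ coordinates take at most $r$ values in coordinate $i$.

**Lemma 2.1.** *For each assignment $\omega$ of numbers $\omega_s\in[r]$ to the switches, there are a point $u^\omega\in\mathbb R^{3q}$ and affine coordinates $(\delta_{s,b},\delta_y)$ with origin $u^\omega$ such that:*

*(a) If $u$ is close enough to $u^\omega$ and all these coordinates are positive, then $\max H_u<0$.*

*(b) The functions $u\mapsto H_u(x,y)$ include every $-\delta_y$. For every $(s,b)$ they also include $-\delta_y-\delta_{s,b}$ for some $y$.*

*(c) The $r^q$ points $u^\omega$ are distinct and form an $r$-branching set.*

*Proof.* At a state of switch $s$ with $y_j=(b,\tau)$, call the move $x_j=(b,\tau)$ *straight* and the move $x_j=(1-b,\tau)$ *crossing*. Prescribe the crossing move if $\tau\le\omega_s$ and the straight move otherwise. In each switch, the prescribed map $y_j\mapsto x_j$ permutes $\Sigma$. Therefore every state lies on exactly one prescribed path from level 1.

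Let $W(e)$ be the total gain of the prescribed moves from state $e$ to the last level. Define the *loss* of a move from $e$ to $e'$ as $W(e)-W(e')$ minus its gain. Prescribed moves have loss identically zero. Put $\delta_y=z_y-W(y)$. Telescoping gives

$$H_u(x,y)=-\delta_y-(\text{total loss of the path }(x,y)). \tag{2}$$

Let $\delta_{s,b}$ be the loss of the straight move at the state of $s$ with $y_j=(b,\omega_s)$. Then

$$\delta_{s,b}=w_{s,b}-\omega_sK_j+W(e')-W(e''), \tag{3}$$

where $e',e''$ have level $j+1$. The map $u\mapsto\delta$ is affine and triangular with unit diagonal. Let $u^\omega$ be its unique zero.

Claim (b) follows from (2). Use the prescribed path from $y$, or a path that makes the straight move defining $\delta_{s,b}$ and otherwise makes only prescribed moves.

We show by downward induction on $j$ that, at $u^\omega$, we have $|W|\le K_j/8$ on level $j+1$. For $j=B$ these values of $W$ are zero. Given the bound for $j$, formula (3) yields

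$$|w_{s,b}-\omega_sK_j|\le K_j/4 \tag{4}$$

on level $j$. Hence on level $j$ we have $|W|\le(r-\tfrac34)K_j+K_j/8\le rK_j=K_{j-1}/8$, as required.

If $w_{s,b}$ were exactly $\omega_sK_j$, the prescribed gain at a state would exceed every other gain by at least $K_j$, except for the straight move with $\tau=\omega_s$. The error (4) changes a difference of gains by at most $K_j/4$. The values of $W$ at the next level differ by at most $K_j/4$. So every loss is identically zero, or is some $\delta_{s,b}$, or is at least $K_j/2$ at $u^\omega$. With (2), this proves (a).

By (4), the coordinate $w_{s,b}$ of $u^\omega$ determines $\omega_s$. By (3), it is determined by $\omega_s$ and the values of $\omega$ on levels greater than that of $s$. The coordinates $z_y$ are determined by $\omega$. This proves (c). □

### 2.2 Sharing the constants

Put $L=4B^2+1$. We take the $L$-th tensor power of the list of corner weights of $G$. Every axis-parallel line of the resulting array is a multiple of that list, and every entry lies on $L$ lines. The next lemma places the array in the plane so that the lines can serve separate copies of the network.

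**Lemma 2.2.** *Let $h\ge L(4B^2q)^{L-1}$ and let $U\subset(\mathbb R^{3q})^h$ be bounded. There is a sum $F_u$ of at most $9hq$ fixed rectangles, with coefficients affine in $u=(u_1,\dots,u_h)$, such that*

$$\max_{\mathbb Z^2}F_u=C+\max_{i\in[h]}\ \lambda_i\max H_{u_i}\qquad(u\in U)$$

*for some constants $C$ and $\lambda_1,\dots,\lambda_h>0$.*

*Proof.* Replace each rectangle of $G$ by its four corners to write

$$G(x,y)=\sum_{a=1}^m c_a\,\mathrm I_{\alpha_a\le x}\,\mathrm I_{\beta_a\le y},\qquad c_a\ne0,\quad 1\le m\le4B^2q.$$

Take an alphabet of *corner letters* $\xi_1,\dots,\xi_m$ and *grid letters* $1<\dots<q$, ordered so that $\xi_a<x$ exactly when $\alpha_a\le x$. Take a second alphabet with corner letters $\eta_a$, ordered so that $\eta_a<y$ exactly when $\beta_a\le y$. Words of length $L$ over these alphabets, in lexicographic order, serve as the abscissas and ordinates of a square *block* in $\mathbb Z^2$.

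For each $(a_1,\dots,a_L)\in[m]^L$, place a *base point* of weight $c_{a_1}\cdots c_{a_L}$ at

$$(\xi_{a_1}\dots\xi_{a_L},\ \ \eta_{a_L}\dots\eta_{a_1}).$$

For $p$ in the block, let $F^{\rm base}(p)$ be the total weight of the base points that are at most $p$ in both coordinates. Outside the block let it be zero. This is a sum of $m^L$ rectangles.

A *cell* of *direction* $g\in[L]$ is a choice of all $a_j$ with $j\ne g$. It defines prefixes $X=\xi_{a_1}\dots\xi_{a_{g-1}}$ and $Y=\eta_{a_L}\dots\eta_{a_{g+1}}$, and a multiplier $\lambda=\prod_{j\ne g}c_{a_j}$. Its *box* consists of the points whose coordinates begin with $X$ and $Y$. Boxes of the same direction are disjoint.

For $x\in[q]$, *column* $x$ of the cell is the vertical segment across its box with abscissa $Xx1\dots1$. *Row* $y$ is the horizontal segment across its box with ordinate $Yy1\dots1$. They meet in the *grid point* $(x,y)$ of the cell.

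Consider the contribution of a base point to $F^{\rm base}$ at this grid point. If its abscissa does not begin with $X$, the contribution is independent of $x$. If its ordinate does not begin with $Y$, the contribution is independent of $y$. The remaining $m$ base points together contribute $\lambda G(x,y)$. So on the grid points of the cell,

$$F^{\rm base}=\lambda G(x,y)+\varphi(x)+\psi(y) \tag{5}$$

for some functions $\varphi,\psi$ depending on the cell.

The position of the first grid letter in a word gives two facts:

- If a column of direction $g$ meets a box of direction $g'$, then $g\ge g'$.
- If a row of direction $g$ meets a box of direction $g'$, then $g\le g'$.

In particular, a grid point of one cell lies in the box of no other cell. The same position also shows that all columns are pairwise disjoint, as are all rows.

In each direction, the number of cells with $\lambda>0$ minus the number with $\lambda<0$ is $(\sum_a\operatorname{sign}c_a)^{L-1}\ge0$. So the number $h_+$ of cells with $\lambda>0$ satisfies $Lm^{L-1}/2\le h_+\le h$. Take $\lceil h/h_+\rceil\le2h/h_+$ disjoint translates of the block, and select $h$ cells with positive multipliers $\lambda_1,\dots,\lambda_h$. The base functions of these blocks use at most $4hm/L\le4hq$ rectangles.

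Let $M$ be a large constant. To the base functions add $5q$ rectangles for each selected cell $i$, where $g$ is its direction:

- each column $x$, with coefficient $M(L+1-g)-\varphi(x)$;
- each row $y$, with coefficient $Mg-\psi(y)$;
- $3q$ rectangles inside its box that give $\lambda_iV_{u_i}$ on its grid points.

Call the result $F_u$. By (1) and (5), its value at grid point $(x,y)$ of cell $i$ is $M(L+1)+\lambda_iH_{u_i}(x,y)$.

At every other point, the coefficient of $M$ is at most $L$. This is clear unless the point lies on a column and a row of two different cells. In that case their directions satisfy $g>g'$, and the coefficient is $L+1-g+g'\le L$. The terms not involving $M$ are bounded for $u\in U$. So for large $M$ the maximum is attained at a grid point of a selected cell, and we take $C=M(L+1)$. □

### 2.3 From rectangles to two samples

**Lemma 2.3.** *Let $F_u$ be a sum of $k\ge1$ fixed rectangles with coefficients affine in $u$. Let $U$ be bounded and $n\ge18k$. There are a set $P=A_1\cup A_2$ of $n$ points with distinct abscissas and distinct ordinates, an affine map $u\mapsto v(u)$, and constants $C'$ and $\kappa>0$ such that, for $u\in U$, $v(u)$ is a two-sample weighting and*

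$$D_P(v(u))=\kappa\,(C'+\max F_u).$$

*Proof.* By inclusion and exclusion, $F_u$ is the cumulative weight function of $4k$ integer corners with total weight zero. Replace a corner of weight $c(u)$ by two *main points* of weights $c(u)+E$ and $-E$, where the constant $E$ exceeds every $|c(u)|$ on $U$. Move these points by less than $1/4$ to make their coordinates distinct. Let $M$ bound the sum of their absolute weights on $U$.

For each of the at most $2k$ corner abscissas $i$, add *guards* with abscissas $i-1/3$ and $i+1/3$ and weights $-M$ and $M$. Arrange them in one chain, increasing in both coordinates, below all other points. Add the symmetric chain for the ordinates, to the left of all other points.

A quadrant contains a prefix of each chain. If one of these prefixes has odd length, or if the quadrant contains no main point, its weight is at most zero. Otherwise its sides split no cluster of main points coming from one integer line, and its weight is a value of $F_u$. Conversely, each nonzero value $F_u(i,j)$ is the weight of the quadrant with corner $(i+\frac12,j+\frac12)$. Since $\max F_u\ge0$, the largest quadrant weight is $\max F_u$. The smallest is at least $-3M$.

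Add a point of weight $3M$ below and to the left of everything. Bring the number of points to $n$ with an increasing chain above and to the right of everything, with equal weights summing to $-3M$. All quadrant weights are now nonnegative, and the largest is $3M+\max F_u$.

The total weight is zero, each weight has a fixed sign on $U$, and all negative weights are constants. Multiplying by a constant $\kappa$ therefore gives a two-sample weighting. □

### 2.4 The lower bound

Let $f$ be a nonzero polynomial in $d$ variables and let $p\in\mathbb C^d$. Let $f_p$ be the nonzero homogeneous part of lowest degree of $f(p+\cdot)$. The **rank of $f$ at $p$** is the rank of the Hessian of $f_p$ at a generic point. It does not depend on the choice of affine coordinates with origin $p$. The next two lemmas adapt the method of [10, 11, 12].

Given such coordinates $\delta_1,\dots,\delta_d$ and an integer $R\ge2$, give $\delta_i$ the *order* $e_i=R^{d+1}+R^i$, and extend orders additively to monomials. Monomials of degree less than $R$ have distinct orders, and among them smaller degree implies smaller order. The **leading monomial** of a nonzero polynomial of degree less than $R$ is its monomial of least order.

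**Lemma 2.4.** *If $\deg f<R$ and the leading monomial of $f$ involves exactly $k\ge2$ variables, then $f$ has rank at least $k$ at $p$.*

*Proof.* The leading term $c\,\delta^\alpha$ belongs to $f_p$. Let $I=\{i:\alpha_i>0\}$. The operator $\delta_i\delta_j\partial_i\partial_j$ multiplies each monomial by a scalar. Hence the coefficient of $\delta^{k\alpha}$ in $\det(\delta_i\delta_j\partial_i\partial_jf_p)_{i,j\in I}$ comes from the leading term alone. It equals

$$c^k\det\big(\alpha\alpha^{\mathsf T}-\operatorname{diag}\alpha\big)_{I\times I}=(-c)^k\Big(1-\sum_{i\in I}\alpha_i\Big)\prod_{i\in I}\alpha_i\ne0.\qquad\square$$

We use two standard results:

- If $f$ is computed with $T$ multiplications and free affine operations, then $\nabla f$ is computed with $3T$ multiplications (Baur and Strassen [14]).
- For a complex affine algebraic set, the sum of the degrees of its irreducible components is at most the product of the degrees of its defining equations (the Bézout inequality [15]).

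**Lemma 2.5.** *Let $f\ne0$ be computed with $T$ multiplications, let $S\subset\mathbb C^d$ be $r$-branching, and let $2\le k\le d$. Then $f$ has rank at least $k$ at no more than $8^Tr^{d-k+1}$ points of $S$.*

*Proof.* For a complex $(k-1)\times d$ matrix $A$, put

$$Z_A=\{u:A\nabla f(u)=0\},\qquad X_A=\{u\in Z_A:\nabla f(u)\ne0\}.$$

Each $u$ with $\nabla f(u)\neq0$ imposes $k-1$ independent linear conditions on $A$. Counting the dimension of the set of pairs $(u,A)$ gives $\dim X_A\le d-k+1$ for generic $A$.

Introduce a variable for each multiplication used to compute $\nabla f$. This exhibits $Z_A$ as the isomorphic projection of a set defined by linear equations and at most $3T$ quadrics. So the components of $Z_A$ have total degree at most $8^T$. The closure $\overline{X_A}$ is a union of some of these components.

Suppose $f$ has rank at least $k$ at $p$. We claim that $p\in\overline{X_A}$ for generic $A$. Let $\mathcal A_p$ be the set of matrices $A$ for which some $\zeta$ satisfies

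$$\nabla f_p(\zeta)\ne0,\qquad A\nabla f_p(\zeta)=0,\qquad \operatorname{rank}\big(A\operatorname{Hess}f_p(\zeta)\big)=k-1.$$

For generic $\zeta$, the gradient $\nabla f_p(\zeta)$ is nonzero, and the column space of the Hessian has dimension at least $k-1$ modulo this gradient. Thus $\mathcal A_p$ is nonempty. It is constructible, and it is open in the Euclidean topology by the implicit function theorem. It therefore contains a nonempty Zariski open set.

Let $A\in\mathcal A_p$ and $\mu=\deg f_p$. The map $(\varepsilon,\zeta')\mapsto\varepsilon^{1-\mu}\nabla f(p+\varepsilon\zeta')$ is polynomial and equals $\nabla f_p(\zeta')$ at $\varepsilon=0$. The implicit function theorem gives $\zeta(\varepsilon)\to\zeta$ with $p+\varepsilon\zeta(\varepsilon)\in X_A$ for small $\varepsilon\ne0$. This proves the claim. Since $S$ is finite, one generic $A$ works for all its points of rank at least $k$.

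It remains to show that an irreducible variety of dimension $e$ and degree $\Delta$ contains at most $\Delta r^e$ points of $S$. This is clear for $e=0$. Otherwise, take the first coordinate that is not constant on the variety. It takes at most $r$ values on the points of $S$ in the variety. Each value gives a hyperplane section whose components have dimension $e-1$ and total degree at most $\Delta$. Induction on $e$ finishes the proof. □

**Theorem 2.6.** *For every sufficiently large $n$, there are a set $P=A_1\cup A_2$ of $n$ points, with distinct abscissas and distinct ordinates, and a number $\theta$ with the following property. Every randomized tree that decides whether $D_P(v)\le\theta$ for all real two-sample weightings $v$ has cost $\Omega(n\log\log n)$.*

*Proof.* Take $r=\lfloor(\log n)^{1/4}\rfloor$ and $h=\lfloor n/(162q)\rfloor$. We have

$$\log\big(qL(4B^2q)^{L-1}\big)=O(B^3\log B)=o(\log n),$$

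so $h$ satisfies the hypothesis of Lemma 2.2 and $hq=\Theta(n)$.

Put $d=3hq$. From now on, $\omega$ assigns values to the switches of all $h$ copies. Concatenating the points of Lemma 2.1 gives an $r$-branching set of $r^{hq}$ points $u^\omega\in\mathbb R^d$. Let $U$ be an open ball containing them. Lemmas 2.2 and 2.3 give $P$, $\theta$ and an affine map $v$ such that, for $u\in U$,

$$D_P(v(u))\le\theta\iff \max H_{u_i}\le0\ \text{ for all }i\in[h]. \tag{6}$$

Take a randomized tree for the problem. Reduce its error to $1/100$ by a constant number of repetitions, and substitute $v(u)$ for its input. Let $T$ be the resulting cost. Every tested value is a polynomial in $u$. The product of the nonzero test polynomials along any path is computed with at most $T$ multiplications, so it has degree less than $R=2^T+1$.

For each $\omega$, number the coordinates from Lemma 2.1 as $\delta_1,\dots,\delta_d$, with all those of type $\delta_y$ last. Let $u^{\omega,0}$ be the point with $\delta_i=\varepsilon^{e_i}$ for all $i$. Let $u^{\omega,i}$ be obtained from it by negating $\delta_i$.

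For small $\varepsilon>0$, the correct answer at $u^{\omega,0}$ is yes, by Lemma 2.1(a). At each $u^{\omega,i}$ with $i\ge1$ it is no, by Lemma 2.1(b), since every $|\delta_{s,b}|$ exceeds every $|\delta_y|$. There are finitely many trees and assignments. We can therefore fix $\varepsilon$ so small that, at all these points, each nonzero test polynomial has the sign of its leading term in the corresponding coordinates.

Call a deterministic tree *good* for $\omega$ if it accepts $u^{\omega,0}$ and rejects at least $0.9d$ of the points $u^{\omega,i}$. By Markov's inequality, the random tree is good for a given $\omega$ with probability at least $1-0.01-0.1$. Fix a tree that is good for at least half of all $\omega$.

For such an $\omega$, let $f$ be the product of the nonzero test polynomials on the path of $u^{\omega,0}$. If $\delta_i$ is absent from the leading monomial of $f$, it is absent from that of every factor. Then $u^{\omega,i}$ follows the same path and is accepted. So the leading monomial involves at least $0.9d$ variables, and by Lemma 2.4, $f$ has rank at least $0.9d$ at $u^\omega$.

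The tree has at most $3^T$ paths. Applying Lemma 2.5 to each gives

$$\tfrac12r^{hq}\le3^T\,8^T\,r^{0.1d+1}=24^T\,r^{0.3hq+1}.$$

Hence $T=\Omega(hq\log r)=\Omega(n\log\log n)$. □

Apart from sorting, the algorithm of [1] makes only $O(n)$ comparisons outside its ESET. So in this model, any implementation of an ESET needs $\Omega(n\log\log n)$ operations in the worst case for its construction and $n$ removals, even if it knows all keys and the removal order in advance.

## 3 Tight bounds for faces and for circuits

### 3.1 Counting faces

The weight of a single point is a signed sum of four quadrant weights. So $D_P$ is a norm, and its unit ball is a polytope.

**Theorem 3.1.** *The maximum, over $n$-point sets $P$, of the number of faces of $\{v:D_P(v)\le1\}$ is $2^{\Theta(n\log\log n)}$.*

*Proof.* Take $P$ from Theorem 2.6. By Lemma 2.1, each $u^\omega$ satisfies the inequalities on the right of (6), and $d$ independent ones hold with equality. So $u^\omega$ is an extreme point of $\{u:D_P(v(u))\le\theta\}$. If two of these points were mapped into the relative interior of the same face of $\{D_P\le\theta\}$, the segment joining them could be extended within that set. Hence there are at least $r^{hq}=2^{\Omega(n\log\log n)}$ faces.

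For the upper bound, we count the faces of the polar polytope $K=\operatorname{conv}\{\pm\mathrm I_Q\}$. Triangulate its boundary using its vertices. Each maximal simplex spans, with the origin, a lattice simplex of volume at least $1/n!$. Each proper face of $K$ is determined by a simplex of the triangulation of the same dimension inside it. So there are at most $2^nn!\operatorname{vol}K$ proper faces.

We now use the standard dyadic decomposition. Replace coordinates by ranks and put $\ell=1+\lceil\log n\rceil$. Each quadrant is a disjoint union of at most $\ell^2$ dyadic boxes, and each point lies in $\ell^2$ dyadic boxes. Let $b_1,\dots,b_t$ be the indicator vectors of the nonempty boxes. Then $t\le n\ell^2$ and $K\subseteq\ell^2\operatorname{conv}\{\pm b_i\}$.

The last hull is covered by simplices spanned by the origin and $n$ signed vectors $b_i$. The Cauchy–Schwarz inequality and the Cauchy–Binet formula give

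$$n!\operatorname{vol}K\le(2\ell^2)^n\sum_{|I|=n}|\det(b_i)_{i\in I}|\le(2\ell^2)^n\binom tn^{1/2}\det\Big(\sum_ib_ib_i^{\mathsf T}\Big)^{1/2}.$$

The binomial coefficient is at most $(e\ell^2)^n$, and the last determinant is at most $\ell^{2n}$ by Hadamard's inequality. So there are at most $(7\ell^4)^n$ proper faces. □

### 3.2 Optimality of the sweep among $(\max,+)$ circuits

A **$(\max,+)$ circuit** has inputs $v_p$ and $0$, and binary gates $\max$ and $+$. For fixed $P$, the recurrences of [1] for subtree sums and maxima give such a circuit for $D_P^+$ with $O(n\log n)$ gates. One only has to precompute the successive values of each node by addition, instead of subtracting on removal. We prove a matching bound by counting derivations, a technique of Jerrum and Snir [16].

Let $N$ be a power of two, and let $\pi(i)-1$ be the reversal of the $\log N$ bits of $i-1$. Let $P_N$ consist of the *main points* $(i,\pi(i))$, the *lower markers* $(i,0)$ and the *left markers* $(0,i)$, for $i\in[N]$. Its quadrants are $Q(x,y)=\{p\in P_N:p\le(x,y)\}$ for $0\le x,y\le N$. We identify them with their indicator vectors and call this set $\mathcal Q$.

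Every dyadic box of area $N$ in $[N]^2$ contains a main point. Every integer interval contains a dyadic interval of more than a quarter of its length. So a rectangle in $[N]^2$ without main points has area less than $16N$.

Fix a circuit computing $D^+_{P_N}$ for all real weights, with every gate connected to the output. A gate $g$ computes $\max_{a\in A_g}\langle a,v\rangle$ for a set $A_g$ of integer vectors, formed by union at max gates and by Minkowski sum at plus gates. The output set has the same convex hull as $\mathcal Q$. Since $\mathcal Q$ consists of 0/1 vectors, the output set equals $\mathcal Q$.

A **derivation** unfolds the circuit from the output, keeping one input of each max gate and both inputs of each plus gate. It produces a vector of $\mathcal Q$. A **context** of $g$ is a vector $c$ with $c+A_g\subseteq\mathcal Q$. If a derivation of $Q$ produces $a$ at $g$, then $Q-a$ is a context of $g$.

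Call $g$ **wide** if two vectors of $A_g$ have different sums over the lower markers, and **tall** if this holds for the left markers. Call it **thin** if exactly one of these conditions holds. If neither holds, $A_g$ is a single vector, because marker counts determine a quadrant.

**Lemma 3.2.** *A gate that is both wide and tall has only one context. A thin gate occurs in derivations of at most $19N$ quadrants, and at most once in each derivation.*

*Proof.* Let $g$ be wide, and let $a,a'\in A_g$ have the least and greatest sums over the lower markers. For a context $c$, write $c+a=Q(x,y)$ and $c+a'=Q(x',y')$. On the lower markers, $a'-a$ is the indicator of the nonempty interval $(x,x']$. So $x$ and $x'$ do not depend on $c$. If $g$ is also tall, the symmetric argument fixes the sum of $c$ over the left markers. This determines $y$, and hence $c$.

If $g$ is not tall, then $y=y'$, and $a'-a$ lists the main points in $(x,x']\times(0,y]$. Let $y_0$ and $y_1$ be the least and greatest values of $y$ over all contexts. Then $(x,x']\times(y_0,y_1]$ has no main points. Every quadrant derived through $g$ has its parameters in $[x,x']\times[y_0,y_1]$. There are at most $16N+2N+1\le19N$ such quadrants. The other thin case is symmetric.

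Finally, suppose $g$ occurs twice in a derivation. The occurrences are not nested, so for some $c$, the vector $c+2a$ is a 0/1 vector for every $a\in A_g$. This forces $|A_g|=1$. □

**Theorem 3.3.** *Every $(\max,+)$ circuit that computes $D^+_{P_N}$ for all real weights on the $3N$ points of $P_N$ has $\Omega(N\log N)$ max gates, however many plus gates it has.*

*Proof.* Let $T$ be the number of max gates. We may assume $T\le N^{3/2}$. Fix a derivation of each quadrant $Q$, and let $k(Q)$ be the number of thin max gates in it. By Lemma 3.2,

$$\sum_Qk(Q)\le19NT. \tag{7}$$

Suppose the derivation contains a max gate that is both wide and tall. Choose one with no other such gate below it. Its context is unique. So $Q$ is determined by this gate, the input chosen at it, and the choices at the thin max gates below it, listed in depth-first order. Gates with a single vector need not be explored. If there is no such gate, the choices at thin max gates determine $Q$ directly from the output.

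Thus at most $(2T+1)\cdot2N^{1/4}=o(N^2)$ quadrants have $k(Q)\le\frac14\log N$. There are $(N+1)^2$ quadrants, so the left side of (7) is $\Omega(N^2\log N)$. Hence $T=\Omega(N\log N)$. □
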